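# Near-Optimal Recommendations under Attraction, Aversion, and Social Influence: Error of Order 1/d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommendations change the interests of those who receive them, and social ties pass these changes on. Lu, Ioannidis, Bhagat and Lakshmanan modeled this process with $d$-dimensional profiles. For a large catalog, they maximized steady state welfare up to an expected error of $\pi/2-1\approx0.571$ times the range of the objective. In the same setting, we give a randomized polynomial-time algorithm whose expected error is below $1/(2d-1)$ times the range, and below $0.052$ times the range for $d=10$. Its expected loss per user is also at most $\beta/d$, where $\beta$ is the probability of social behavior, whatever the network and the inherent interests. Unless NP = RP, both bounds are optimal up to an absolute constant factor, for every $d\ge2$ and rational $\beta\in(0,1)$, even when no user is aversive. Finally, without the large-catalog assumption, we obtain expected error below $0.768$ times the range for every finite catalog.

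**Keywords:** Recommender Systems; Semi-Definite Programming; Randomized Rounding; Hardness of Approximation

## 1. INTRODUCTION

A user who is shown one kind of content repeatedly may grow fond of it, or tire of it. In either case her friends may follow her. A recommender that cares about long-run satisfaction must therefore plan for all of its users together.

Lu et al. [11] turned this task into a non-convex quadratic program, GLOBAL RECOMMENDATION, with one vector in $\mathbb R^d$ for each of $n$ users. They assumed a *large catalog*, meaning that mixtures of items fill the unit ball. Let $G^*$ and $G_*$ be the largest and smallest feasible welfare. Applying a theorem of Ye [16] to a semi-definite program (SDP), they found a random strategy $Y$ whose welfare $G(Y)$ satisfies

$$G^*-\mathbb E\,G(Y)\le(\pi/2-1)(G^*-G_*).\tag{1}$$

This guarantee has three limitations. It does not improve with $d$. It allows a large loss when inherent interests are strong: if $G_*=-G^*$, it does not even promise positive welfare. And it does not cover a general finite catalog. We address all three. Our bounds involve the constant

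$$\rho_d=\frac2d\left(\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\right)^2>1-\frac1{2d}.$$

Our contributions are listed below. The first three assume a large catalog.

- We give a rounding algorithm that replaces $\pi/2-1$ in (1) by $1/\rho_d-1<1/(2d-1)$. The constants agree at $d=1$, and ours is smaller for every $d\ge2$. At $d=10$, the dimension of the welfare experiments in [11], it is about $0.051$. We derive this from a stronger bound that does not depend on inherent interests at all, and that limits the expected loss to $\beta/d$ per user (Section 4.2).
- When every user is at least as prone to attraction as to aversion, the algorithm achieves expected welfare at least $(1-1/d)G^*$. If, in addition, the inherent profiles lie in a half-space through the origin, the SDP is exact (Section 4.3).
- For every $d\ge2$ and rational $\beta\in(0,1)$, the order $1/d$ in these guarantees is optimal unless NP = RP. We also give an instance with $2d+1$ users on which the SDP is not exact, although it was exact in all experiments of [11] (Section 5).
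- For an arbitrary finite catalog, a second algorithm satisfies a bound of the form (1) with constant $0.768$ (Section 4.4).

## 2. RELATED WORK

The model and its steady state are due to Lu et al. [11]. Later work on closed-loop recommendation over networks, such as [12], studies different control objectives. We know of no earlier improvement of (1) stated for this model.

The bound (1) comes from the analyses by Nesterov [14] and Ye [16] of the sign rounding of Goemans and Williamson [7]. We reuse their device of applying one estimate to both the maximum and the minimum. For $d=2$, a linear term can be absorbed into one extra complex variable, which makes complex Grothendieck inequalities [2, 6] applicable. We do not claim that our constant in (1) is the best available in that case.

The closest result to ours is by Briët, de Oliveira Filho and Vallentin [4]. They maximize a positive semidefinite form over unit vectors in $\mathbb R^d$ with ratio $\rho_d$, by projecting the SDP vectors with a Gaussian matrix and normalizing. A matching SDP gap appears in [3]. Mei et al. [13] show that local maxima lose at most $1/(d-1)$ of the range of the SDP, and Liu, Ma and Zhang [10] extend this to more general constraints.

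These results concern objectives without a linear term. Inherent interests contribute such a term, and a random projection destroys it. Our Theorem 1 shows that an arbitrary linear term can be accommodated with the same sharp constant, and that it does not enter the bound. As in biased Boolean rounding [15], we randomize only the residual part of each SDP vector. The new ingredients are a damping of that part by $\sqrt{\rho_d}$, a Gaussian inequality matched to this damping, and their combination with complementary slackness.

With a finite catalog, the problem resembles kernel clustering. Khot and Naor [9] approximate that problem for positive semidefinite matrices without linear terms. We combine their rounding to a farthest pair with Grothendieck's sine expansion, used for quadratic forms in [6], and so handle indefinite objectives with linear terms. Our hardness result has a discrete analogue in multiterminal cut [5], which is also hard although all interactions favor agreement.

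## 3. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The rows of matrices $V,W,Y,Z$ are $\mathbf v_i,\mathbf w_i,\mathbf y_i,\mathbf z_i$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

### 3.1 Interest Evolution

We recall the model of [11]. The catalog $C$ consists of unit vectors in $\mathbb R^d$. At each step, user $i$ receives an item drawn independently from a fixed distribution with mean $\mathbf v_i\in\operatorname{conv}(C)$. Her utility is the inner product of this item with her current interest profile.

With probability $\beta\in[0,1)$, she copies the previous profile of a user $j$, chosen with probability $P_{ij}$. Here $P$ is an ergodic stochastic matrix. Otherwise she chooses among three behaviors, with probabilities satisfying $\alpha_i+\gamma_i+\delta_i=1$:

- with probability $\alpha_i$, she draws an *inherent* profile with mean $\mathbf u_i^0$;
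- with probability $\gamma_i$, she adopts a weighted average of her past items (*attraction*);
- with probability $\delta_i$, she adopts the negative of that average (*aversion*).

### 3.2 Recommendation Objective

A strategy is a matrix $V\in\mathbb R^{n\times d}$ of means. Its welfare $G(V)$ is the total expected utility in steady state. Except in Section 4.4, we make the large-catalog assumption, so $V$ is feasible exactly when $\|\mathbf v_i\|\le1$ for all $i$. GLOBAL RECOMMENDATION asks for a feasible $V$ maximizing $G$.

## 4. NEAR-OPTIMAL RECOMMENDATIONS

### 4.1 Steady State Social Welfare

By [11, Theorem 1] and its proof, the expected steady state profiles $\mathbf u_i$ and the welfare satisfy

$$\mathbf u_i=(1-\beta)\big(\alpha_i\mathbf u_i^0+(\gamma_i-\delta_i)\mathbf v_i\big)+\beta\sum_jP_{ij}\mathbf u_j,\qquad G(V)=\sum_i\langle\mathbf u_i,\mathbf v_i\rangle.\tag{2}$$

Put $M=(I-\beta P)^{-1}$ and $D=(1-\beta)\operatorname{Diag}(\gamma_i-\delta_i)$. Then

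$$G(V)=\langle B,V\rangle+\langle Q,VV^T\rangle,\tag{3}$$

where $B=(1-\beta)M\operatorname{Diag}(\alpha_i)U^0$ and $Q=(MD+DM^T)/2$.

Following [13], define

$$\operatorname{Rg}(Q)=\max\{\langle Q,X_+-X_-\rangle: X_+,X_-\text{ are correlation matrices}\}.$$

This quantity depends only on the off-diagonal entries of $Q$, which describe how the items shown to one user affect the others.

### 4.2 SDP Relaxation

**The Relaxation and its Dual.** We use the standard relaxation for quadratic matrix programs [1], which has a semidefinite constraint of order $n+d$:

$$\text{Max.: }\ S(V,X)=\langle B,V\rangle+\langle Q,X\rangle\qquad\text{subj. to: }\ X\succeq VV^T,\quad X_{ii}\le1\ \text{ for all } i.\tag{4}$$

Let $S^*\ge G^*$ be its maximum, and let $S_*$ be the minimum of $S$ over the same compact set. For $H\succeq0$, define the seminorm $\|A\|_H=\sqrt{\operatorname{tr}(A^THA)}$.

**LEMMA 1.** *Let $(V,X)$ be optimal for (4), with $X=VV^T+WW^T$. There is $\mu\in\mathbb R^n_{\ge0}$ such that $H=\operatorname{Diag}(\mu)-Q\succeq0$, $HW=0$, and $\mu_i(1-X_{ii})=0$ for all $i$. Moreover, whenever $X'=V'V'^T+W'W'^T$,*

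$$S^*-S(V',X')=\sum_i\mu_i(1-X'_{ii})+\|V'-V\|_H^2+\|W'\|_H^2.\tag{5}$$

PROOF. The set $\{(V',X'):X'\succeq V'V'^T\}$ is convex, and its point $(0,0)$ satisfies the diagonal constraints strictly. Hence these constraints have Lagrange multipliers $\mu\ge0$ satisfying complementary slackness. The pair $(V,W)$ then maximizes the Lagrangian

$$\sum_i\mu_i+\langle B,V'\rangle-\langle H,V'V'^T\rangle-\langle H,W'W'^T\rangle$$

over all $V',W'$, with value $S^*$. Boundedness gives $H\succeq0$, and stationarity gives $HW=0$ and $B=2HV$. The Lagrangian therefore equals $S^*-\|V'-V\|_H^2-\|W'\|_H^2$. By definition it also equals $S(V',X')+\sum_i\mu_i(1-X'_{ii})$. This proves (5). ∎

**Approximation Algorithm.** Algorithm 1 keeps $V$, adds a damped Gaussian projection of $W$, and restores the lengths chosen by the SDP. Its output is always feasible.

> **Algorithm 1: DAMPED GAUSSIAN ROUNDING**
>
> 1. Solve (4), and factor $X-VV^T=WW^T$ with $W\in\mathbb R^{n\times n}$.
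> 2. Draw $\Xi\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1)$ entries.
> 3. Set $Z=V+\sqrt{\rho_d/d}\;W\Xi$.
> 4. Return $Y$, where $\mathbf y_i=\sqrt{X_{ii}}\,\mathbf z_i/\|\mathbf z_i\|$, or $\mathbf y_i=0$ if $\mathbf z_i=0$.

For $\mathbf g\sim\mathcal N(0,I_d)$ we have $\mathbb E\|\mathbf g\|=\sqrt{d\rho_d}$, so $\rho_d<1$. To verify that $\rho_d>1-1/(2d)$, put $a_d=\rho_d/(1-1/(2d))$. Then $a_{d+2}/a_d=1-1/(2d^3+3d^2)<1$ and $a_d\to1$, so $a_d>1$.

The damping factor is chosen for the next inequality, which is an equality both at $s=0$ and at $\mathbf v=0$.

**LEMMA 2.** *For all $d\ge1$, $\mathbf v\in\mathbb R^d$ and $s\ge0$,*

$$\mathbb E\big\|\mathbf v+s\sqrt{\rho_d/d}\;\mathbf g\big\|\ \ge\ \sqrt{\|\mathbf v\|^2+s^2}-(1-\rho_d)s.$$

PROOF. The case $s=0$ is trivial, so by homogeneity take $s=1$. Put $u=\|\mathbf v\|$, $k=d/(2\rho_d)$, $\mathbf z=\mathbf v+\mathbf g/\sqrt{2k}$ and $f(u)=\mathbb E\|\mathbf z\|$. Since $f(0)=\rho_d$, we must show that

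$$f(u)-f(0)\ge\sqrt{1+u^2}-1.$$

We use the identities

$$\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-\lambda x}}{\lambda^{3/2}}\,d\lambda,\qquad \mathbb E\,e^{-\lambda\|\mathbf z\|^2}=\Big(1+\frac\lambda k\Big)^{-d/2}\exp\Big(-\frac{u^2\lambda}{1+\lambda/k}\Big).$$

Substitute $t=\lambda/(1+\lambda/k)$, so that $\lambda=t/(1-t/k)$ and $d\lambda=(1-t/k)^{-2}dt$. Define $m(t)=(1-e^{-u^2t})/t$. Let $p(t)=(1-t/k)^{(d-1)/2}$ for $t<k$, and $p(t)=0$ otherwise. We obtain

$$f(u)-f(0)=\frac1{2\sqrt\pi}\int_0^\infty m(t)\,p(t)\,\frac{dt}{\sqrt t}.$$

The first identity also gives

$$\sqrt{1+u^2}-1=\frac1{2\sqrt\pi}\int_0^\infty m(t)\,e^{-t}\,\frac{dt}{\sqrt t}.$$

The two weights have the same total mass. Indeed, $\sqrt k=\Gamma(d/2+1)/\Gamma((d+1)/2)$, so the beta integral gives

$$\int_0^\infty p(t)\frac{dt}{\sqrt t}=\sqrt k\;\frac{\sqrt\pi\,\Gamma((d+1)/2)}{\Gamma(d/2+1)}=\sqrt\pi=\int_0^\infty e^{-t}\frac{dt}{\sqrt t}.$$

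The function $t+\log p(t)$ is concave on $[0,k)$ and vanishes at $0$. So there is $t_0\le k$ such that $p(t)\ge e^{-t}$ for $t<t_0$ and $p(t)<e^{-t}$ for $t>t_0$. Equality of the masses forces $t_0>0$. Finally, $m(t)=\int_0^{u^2}e^{-xt}dx$ is nonincreasing. Hence

$$\int_0^\infty m(t)\big(p(t)-e^{-t}\big)\frac{dt}{\sqrt t}=\int_0^\infty\big(m(t)-m(t_0)\big)\big(p(t)-e^{-t}\big)\frac{dt}{\sqrt t}\ge0.\qquad∎$$

We can now prove the main result.

**THEOREM 1.** *Let $G$ have the form (3), with any symmetric $Q\in\mathbb R^{n\times n}$ and any $B\in\mathbb R^{n\times d}$. The output of Algorithm 1 satisfies*

$$S^*-\mathbb E\,G(Y)\le(1-\rho_d)\operatorname{Rg}(Q).$$

PROOF. Write $\rho=\rho_d$, $s_i=\|\mathbf w_i\|$ and $\ell_i=\sqrt{X_{ii}}=\sqrt{\|\mathbf v_i\|^2+s_i^2}\le1$. Almost surely $\|\mathbf y_i\|=\ell_i$ for all $i$.

Apply (5) with $V'=Y$ and $W'=0$. The first sum vanishes by complementary slackness. Since $HW=0$, we also have $H(Z-V)=0$. Therefore

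$$S^*-\mathbb E\,G(Y)=\mathbb E\|Y-V\|_H^2=\mathbb E\|Y-Z\|_H^2=\langle H,R\rangle,\tag{6}$$

where $R=\mathbb E(Y-Z)(Y-Z)^T\succeq0$.

Next we bound the diagonal of $R$. We have $\mathbb E\|\mathbf z_i\|^2=\ell_i^2-(1-\rho)s_i^2$, and Lemma 2 gives $\mathbb E\|\mathbf z_i\|\ge\ell_i-(1-\rho)s_i$. Thus

$$R_{ii}=\mathbb E\big(\ell_i-\|\mathbf z_i\|\big)^2\le(1-\rho)(2\ell_is_i-s_i^2)\le(1-\rho)\big(1-(1-s_i)^2\big).\tag{7}$$

Choose $\hat W$ with unit rows such that $\mathbf w_i=s_i\hat{\mathbf w}_i$. Row $i$ of $\hat W-W$ has length $1-s_i$. By (7), there is a nonnegative diagonal matrix $E$ for which

$$X_+=\hat W\hat W^T\qquad\text{and}\qquad X_-=\frac R{1-\rho}+(\hat W-W)(\hat W-W)^T+E$$

are both correlation matrices. Using $HW=0$ and $H\succeq0$, we get

$$\langle H,X_-\rangle\ge\frac{\langle H,R\rangle}{1-\rho}+\langle H,X_+\rangle.$$

The matrices $X_+$ and $X_-$ have the same diagonal, so the multipliers cancel:

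$$\langle H,R\rangle\le(1-\rho)\langle H,X_--X_+\rangle=(1-\rho)\langle Q,X_+-X_-\rangle\le(1-\rho)\operatorname{Rg}(Q).$$

Together with (6), this proves the theorem. ∎

**THEOREM 2.** *On every large-catalog instance of GLOBAL RECOMMENDATION, Algorithm 1 satisfies*

$$G^*-\mathbb E\,G(Y)\le\Big(\frac1{\rho_d}-1\Big)(G^*-G_*)\le\frac{G^*-G_*}{2d-1}\tag{8}$$

*and*

$$G^*-\mathbb E\,G(Y)\le\frac{\beta n}d\,\max_i|\gamma_i-\delta_i|.\tag{9}$$

PROOF. Write $\rho=\rho_d$. For every correlation matrix $X$, the pair $(0,X)$ is feasible in (4). Hence $\operatorname{Rg}(Q)=\operatorname{Rg}(-Q)\le S^*-S_*$. Applying Theorem 1 to $G$ and to $-G$ gives

$$S^*-\mathbb E\,G(Y)\le(1-\rho)(S^*-S_*),\qquad G_*-S_*\le(1-\rho)(S^*-S_*).$$

The second inequality says that $S^*-S_*\le(S^*-G_*)/\rho$. Substituting into the first, and using $\rho>1/2$, yields

$$\mathbb E\,G(Y)-G_*\ge(2-1/\rho)(S^*-G_*)\ge(2-1/\rho)(G^*-G_*).$$

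Together with $\rho>1-1/(2d)$, this gives (8).

For (9), note that $M=\sum_{k\ge0}\beta^kP^k$ is nonnegative, has row sums $1/(1-\beta)$, and has diagonal entries at least $1$. So $\sum_{j\ne i}M_{ij}\le\beta/(1-\beta)$ for every $i$, and

$$\operatorname{Rg}(Q)\le2\sum_{i\ne j}|Q_{ij}|\le2\sum_{i\ne j}M_{ij}|D_{jj}|\le2\beta n\max_i|\gamma_i-\delta_i|.$$

Now apply Theorem 1 with $1-\rho<1/(2d)$. ∎

**Sharpness of the Constants.** For every $\varepsilon>0$ there is $Q\succeq0$ such that, with $B=0$, we have $G^*\le(\rho_d+\varepsilon)S^*$ and $S^*>0$ [3]. For such objectives $\operatorname{Rg}(Q)\le S^*$, so the constant in Theorem 1 is best possible for every $d$.

Under the Unique Games Conjecture, the ratio $\rho_d+\varepsilon$ is also hard to achieve when $Q\succeq0$ and $B=0$ [4, Theorem 3]. Since $G_*=0$ there, the constant in (8) is then optimal up to the factor $1/\rho_d$ among general objectives (3). These matrices need not arise from a social network. Section 5 gives a lower bound within the recommendation model.

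**Numerical Precision.** Like [11], we state our results for an exact SDP solution. Suppose instead that Algorithm 1 is given a feasible pair of value at least $S^*-\varepsilon$. Then each of the three terms in (5) is at most $\varepsilon$.

Evaluating (5) at $(0,0)$ gives $\sum_i\mu_i\le S^*$. So $\langle H,A\rangle\le\Lambda:=S^*+\sum_{ij}|Q_{ij}|$ for every $A\succeq0$ with diagonal entries at most $1$. The triangle inequality for $\|\cdot\|_H$ now replaces both uses of $HW=0$ in the proof of Theorem 1, at an additional loss of $O(\varepsilon+\sqrt{\varepsilon\Lambda})$. Such a pair can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.

### 4.3 Special Cases

Theorem 1 yields multiplicative guarantees for several classes of instances.

**Weak Social Influence.** At $\beta=0$, (9) recovers the exact solvability observed in [11]. For positive $\beta$, it bounds the loss linearly in $\beta$.

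**Convex Welfare.** If $Q\succeq0$, then $\operatorname{Rg}(Q)\le S^*$, so $\mathbb E\,G(Y)\ge\rho_dG^*$. This extends the ratio of [4] to arbitrary linear terms.

**Attraction Dominance.** Lu et al. deduce exactness from [17] when $\gamma_i>\delta_i$ for all $i$ and all coordinates of all inherent profiles are nonnegative. Without any sign condition, we obtain a multiplicative bound. For exactness, the square-root construction of [17] needs a sign condition in only one direction.

**PROPOSITION 1.** *Suppose that $\gamma_i\ge\delta_i$ for all $i$.*

*(a) Algorithm 1 satisfies $\mathbb E\,G(Y)\ge(2\rho_d-1)G^*\ge(1-1/d)G^*$.*

*(b) If a unit vector $\mathbf e$ satisfies $\langle\mathbf u_i^0,\mathbf e\rangle\ge0$ for all $i$, then $S^*=G^*$.*

PROOF. All entries of $Q$ are nonnegative. Hence $\operatorname{Rg}(Q)\le2\sum_{ij}Q_{ij}=2S(0,\mathbf 1\mathbf 1^T)\le2S^*$, and (a) follows from Theorem 1.

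For (b), let $(V,VV^T+WW^T)$ be optimal. Obtain $\mathbf y_i$ from $\mathbf v_i$ by raising its coordinate along $\mathbf e$ to $\sqrt{\langle\mathbf v_i,\mathbf e\rangle^2+\|\mathbf w_i\|^2}$. Then $\|\mathbf y_i\|^2=X_{ii}$, and $\langle\mathbf y_i,\mathbf y_j\rangle\ge X_{ij}$ by Cauchy–Schwarz. Also $B\mathbf e\ge0$, so $\langle B,Y\rangle\ge\langle B,V\rangle$. Thus $G(Y)\ge S^*$. ∎

### 4.4 Finite Catalog

We now drop the large-catalog assumption. In this subsection, feasibility means $\mathbf v_i\in\operatorname{conv}(C)$ for all $i$, and $G^*,G_*$ refer to this feasible set. Lu et al. point out that general linearly constrained quadratic programs are inapproximable. The fact that all users share one catalog lets us avoid this obstacle.

**THEOREM 3.** *For every explicitly given finite catalog $C$ of unit vectors, a feasible random strategy $Y$ can be computed in expected polynomial time with*

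$$G^*-\mathbb E\,G(Y)\le\Big(1-\frac1{2+\sinh(\pi/2)}\Big)(G^*-G_*)\le0.768\,(G^*-G_*).$$

*If $\operatorname{conv}(C)$ contains the ball of a given radius $r>0$ about the origin, the factor $1/\rho_d-r^2$ is also achievable.*

PROOF. We may assume $|C|\ge2$. Solve (4) with the added linear constraints $\mathbf v_i\in\operatorname{conv}(C)$, and define $V,W,\hat W,s_i$ as before. Then $V$ is feasible and $G^*\le G(V)+\langle Q,WW^T\rangle$.

Let $\mathbf o\pm\mathbf e$ be two items at maximum distance. Writing $\mathbf v_i=\sum_{\mathbf c\in C}\nu_{\mathbf c}\mathbf c$ as a convex combination, we have

$$s_i^2\le1-\|\mathbf v_i\|^2=\tfrac12\sum_{\mathbf c,\mathbf c'}\nu_{\mathbf c}\nu_{\mathbf c'}\|\mathbf c-\mathbf c'\|^2\le2\|\mathbf e\|^2.$$

So $t_i=s_i/(\sqrt2\|\mathbf e\|)$ lies in $[0,1]$.

Let $\mathbf x=\operatorname{sgn}(\hat W\boldsymbol\xi)$, where $\boldsymbol\xi\sim\mathcal N(0,I_n)$. By the arcsine identity [7], $\Sigma_{ij}=\mathbb E\,x_ix_j$ satisfies

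$$\langle\hat{\mathbf w}_i,\hat{\mathbf w}_j\rangle=\sin\Big(\frac\pi2\Sigma_{ij}\Big)=\sum_{k\ge0}(-1)^kc_k\Sigma_{ij}^{2k+1},\qquad c_k=\frac{(\pi/2)^{2k+1}}{(2k+1)!}.$$

Let $\mathbf x^{(k)}$ be the entrywise product of $2k+1$ independent copies of $\mathbf x$. Let $Y^{(k)}$ have rows $\mathbf o+t_ix_i^{(k)}\mathbf e$, and let $O$ have all rows equal to $\mathbf o$. These strategies are feasible. Since $\mathbf x^{(k)}$ has mean zero,

$$\mathbb E\,G(Y^{(k)})-G(O)=\tfrac12\sum_{ij}Q_{ij}s_is_j\Sigma_{ij}^{2k+1}.$$

Put $\tilde G=G-G_*$, which is nonnegative on feasible strategies. As $\sum_k(-1)^kc_k=1$, we get

$$\begin{aligned}G^*-G_*&\le\tilde G(V)+2\sum_{k\ge0}(-1)^kc_k\,\mathbb E\,\tilde G(Y^{(k)})-2\tilde G(O)\\&\le\tilde G(V)+2\sum_{k\text{ even}}c_k\,\mathbb E\,\tilde G(Y^{(k)}).\end{aligned}$$

Draw an even $k$ with probability proportional to $c_k$; this distribution has finite mean. Let $Y$ be the better of $V$ and $Y^{(k)}$. Since $2\sum_{k\text{ even}}c_k=1+\sinh(\pi/2)$, we have $G^*-G_*\le(2+\sinh(\pi/2))\,\mathbb E\,\tilde G(Y)$. This is the first claim.

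For the second, run Algorithm 1 on the objective $V\mapsto G(rV)$ and multiply its output by $r$. The identity

$$\tfrac{1+r}2\,G(rV)+\tfrac{1-r}2\,G(-rV)=r^2G(V)$$

shows that the maximum over balls of radius $r$ is at least $r^2G^*$. The range over these balls is at most $G^*-G_*$. The proof of (8) applies to every objective of the form (3), so the expected loss is at most $(1-r^2)G^*+(1/\rho_d-1)(G^*-G_*)$. Finally, $G^*\le G^*-G_*$ because $G_*\le G(0)=0$. ∎

## 5. HARDNESS OF APPROXIMATION

We return to a large catalog and show that both bounds of Theorem 2 have the right order.

**Leaders and Fans.** Our instances use three kinds of users, none of them aversive. We first allow $P$ to be reducible, and restore ergodicity afterwards. The profiles below follow from (2).

- A *leader* $h$ has $\gamma_h=1$ and $P_{hh}=1$. Her profile is $\mathbf v_h$.
- A *fan* of $h$ with unit direction $\mathbf e$ has $\alpha=1$, has inherent profile $\beta\mathbf e/(1-\beta)$, and copies only $h$. Her profile is $\beta(\mathbf v_h+\mathbf e)$.
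- A *bridge* between $h$ and $h'$ has $\alpha=1$, has inherent profile $0$, and copies each of the two with probability $1/2$. Her profile is $\beta(\mathbf v_h+\mathbf v_{h'})/2$.

Recommendations to a fan or a bridge affect no profile, so the best utility of such a user is the norm of her profile. After optimizing these recommendations, the welfare is convex in the leaders' vectors. It is therefore maximized when all of them are unit vectors.

For $|x|\le1$, squaring shows that $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$. So for unit vectors $\mathbf v,\mathbf e$,

$$\|\mathbf v+\mathbf e\|+\|\mathbf v-\mathbf e\|\le2\sqrt2-\tfrac{\sqrt2}4\langle\mathbf v,\mathbf e\rangle^2.\tag{10}$$

**An Inexact Instance.** Take one leader and $2d$ fans with directions $\pm\mathbf e_1,\dots,\pm\mathbf e_d$. By (10), $G^*\le1+2\sqrt2\beta d-\sqrt2\beta/4$. In (4), fix a unit vector $\mathbf f$. Give the leader $(\mathbf v,\mathbf w)=(0,\mathbf f)$, and give the fan with direction $\mathbf e$ the pair $(\mathbf e,\mathbf f)/\sqrt2$. This shows that $S^*\ge1+2\sqrt2\beta d$. For $\beta>0$ the gap is positive, and by continuity it survives a small ergodic perturbation of $P$.

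The SDP of [11] has value at least $S^*$. To see this, stack the columns of $V$, append a $1$ to form $\mathbf y$, and add $WW^T$ to the first diagonal block of $\mathbf y\mathbf y^T$. Hence that SDP has no optimal solution of rank one on this instance.

**THEOREM 4.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge2$ and a rational $\beta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm returns a feasible $Y$ with*

$$G^*-\mathbb E\,G(Y)\le\frac cd\max\{G^*-G_*,\ \beta n\}$$

*on all large-catalog instances in which every $\delta_i=0$. In particular, none guarantees $\mathbb E\,G(Y)\ge(1-c/d)G^*$ on these instances.*

PROOF. We use the gap hardness of MAX-CUT [8]. There is a rational constant $\tau\in(0,1)$ such that, given a graph $F$ with $m$ edges and a number $k$, it is NP-hard to distinguish $\operatorname{mc}(F)\ge k$ from $\operatorname{mc}(F)\le k-\tau m$. Here $\operatorname{mc}$ is the size of a maximum cut. We may assume that $F$ has no isolated vertices. Set

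$$L=\lceil23/\tau\rceil,\qquad N=\lceil1/\beta\rceil,\qquad\omega=N\beta m.$$

*Construction.* Replace each edge $ab$ by a path $a,p,q,b$ through two new vertices. The resulting graph $F'$ has $3m$ edges and $n_0\le4m$ vertices. Each vertex $h$ becomes a leader, with a unit axis $\mathbf t_h$ in the first two coordinates. Original vertices have axis $(1,0)$, and on every path

$$\mathbf t_p=(-\tfrac35,\tfrac45),\qquad\mathbf t_q=(-\tfrac35,-\tfrac45).$$

Let $\mathcal E_h$ be the rational orthonormal basis of $\mathbf t_h^\perp$ formed by the quarter-turn of $\mathbf t_h$ and $\mathbf e_3,\dots,\mathbf e_d$. For each $\mathbf e\in\mathcal E_h$ and each sign, give $h$ exactly $NL\deg(h)$ fans with direction $\pm\mathbf e$. Add $N$ bridges for each edge of $F'$.

There are $12NL(d-1)m$ fans and $3Nm$ bridges. As $N\beta\ge1$, every feasible $V$ satisfies

$$\beta n\le12Ld\omega,\qquad|G(V)|\le24Ld\omega.\tag{11}$$

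Moreover, $G^*=n_0+N\beta\max\Psi$, where the maximum is over unit vectors $\mathbf v_h$ and

$$\Psi=L\sum_h\deg(h)\sum_{\mathbf e\in\mathcal E_h}\big(\|\mathbf v_h+\mathbf e\|+\|\mathbf v_h-\mathbf e\|\big)+\sum_{hh'\in F'}\frac{\|\mathbf v_h+\mathbf v_{h'}\|}2.$$

*Strategies on the axes.* Suppose that $\mathbf v_h=\sigma_h\mathbf t_h$ with $\sigma_h=\pm1$. The first part of $\Psi$ then equals $12\sqrt2L(d-1)m$. On each path, the axes have inner product $-3/5$ along the outer edges and $-7/25$ along the middle edge. The contributions of these edges are as follows.

| Edge | Signs differ | Signs agree |
|---|---|---|
| Outer | $2/\sqrt5$ | $1/\sqrt5$ |
| Middle | $4/5$ | $3/5$ |

If $\sigma_a\ne\sigma_b$, the signs can differ on all three edges. Otherwise they agree on at least one, and the cheapest choice is the middle edge, which costs $1/5$. The best value on the axes is therefore

$$\Psi_0+\operatorname{mc}(F)/5,\qquad\text{where }\ \Psi_0=12\sqrt2L(d-1)m+(4/\sqrt5+3/5)m.$$

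*General strategies.* Move each unit vector $\mathbf v_h$ to the nearer of $\pm\mathbf t_h$, and let $\varepsilon_h$ be the distance moved. Then

$$\varepsilon_h^2=2\big(1-|\langle\mathbf v_h,\mathbf t_h\rangle|\big)\le2\sum_{\mathbf e\in\mathcal E_h}\langle\mathbf v_h,\mathbf e\rangle^2.$$

By (10) and $\sqrt2/8>1/6$, the first part of $\Psi$ gains at least $L\sum_h\deg(h)\varepsilon_h^2/6$. By the triangle inequality, the second loses at most $\sum_h\deg(h)\varepsilon_h/2$. Since $x/2-Lx^2/6\le3/(8L)$ and the degrees sum to $6m$, the net loss is at most $9m/(4L)\le\tau m/10$.

Put $T=n_0+N\beta(\Psi_0+k/5)$. We have shown that $G^*\ge T$ if $\operatorname{mc}(F)\ge k$, and that $G^*\le T-\tau\omega/10$ if $\operatorname{mc}(F)\le k-\tau m$.

*Ergodicity.* Replace $P$ by the positive matrix $P'=(1-\eta)P+\eta\mathbf 1\mathbf 1^T/n$, where $\eta=\tau(1-\beta)/(4800Ld)$. For any feasible strategy, (2) shows that the matrix of profiles changes by

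$$U'-U=\beta(I-\beta P')^{-1}(P'-P)U.$$

The rows of $U$ have norm at most $2$, so those of $U'-U$ have norm at most $4\beta\eta/(1-\beta)$. By (11), the welfare changes by at most $\tau\omega/100$.

The new instance is rational and of polynomial size. It has $G^*\ge T-0.01\tau\omega$ in the first case and $G^*\le T-0.09\tau\omega$ in the second. In both cases $\max\{G^*-G_*,\beta n\}\le50Ld\omega$.

*Conclusion.* Let $c=\tau/(2000L)$. An algorithm as in the statement has expected loss at most $0.025\tau\omega$. In the first case, Markov's inequality shows that it reaches $T-0.06\tau\omega$ with probability at least $1/2$. In the second case it never exceeds $T-0.09\tau\omega$. Comparing its welfare with a rational threshold between these values decides the gap problem with one-sided error, so NP = RP. The last assertion follows from $G^*\le G^*-G_*$. ∎

## 6. CONCLUSIONS

For a large catalog and $d\ge2$, the best error achievable in randomized polynomial time is $\Theta(1/d)$ relative to the range of welfare, and $\Theta(\beta/d)$ per user, unless NP = RP. The rounding loss is bounded by the interactions between users alone, however strong their inherent interests are. A constant guarantee holds for every finite catalog.

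The exact leading constant for instances that arise from a social network remains open, as does the best constant for finite catalogs. Our inexact instance also shows that any explanation of the exactness observed in [11] must use properties of the data. The conditions of Proposition 1(b) are one example of such properties.
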